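# A Maxitive Complete Class Theorem for Possibilistic Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Possibilistic inference replaces the integral in Bayes' rule by a supremum. We determine how much statistical accuracy this can cost. In any model with $N$ parameter values, every frequentist-calibrated possibility function minimizes the upper consistency bound (CBO) of a suitable prior, up to a gap of $\log\log N+O(1)$. Consequently, if any estimator has accuracy $r$ with failure probability $\delta$, then some penalized maximum likelihood estimator has accuracy $2r$ with failure probability $O(\delta\log N)$, uniformly over the model. No condition on likelihood ratios is needed. For i.i.d. models of polynomial metric entropy, a single prior makes the possibilistic posterior contract at the Le Cam–Birgé rate in Hellinger distance. The same prior is minimax for any prescribed countable collection of metric losses, up to a factor 2 in accuracy and a logarithmic factor in sample size. Finally, we show that the price $\log\log N$ is necessary, including its leading constant.

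## 1 Introduction

Possibility theory offers a form of Bayesian learning based on optimization alone. Singh et al. (2025) gave it a variational formulation through a maxitive Donsker–Varadhan formula, and Houssineau and Chérief-Abdellatif (2026) derived its update rule from axioms. These results show that the framework is coherent. They leave open whether it can match the accuracy of other methods.

For probabilistic Bayesian inference, the classical answer is Wald's complete class theorem (Wald, 1950). There is reason to doubt a possibilistic counterpart. The mode of a possibilistic posterior is a penalized maximum likelihood estimator, and maximum likelihood can be inconsistent or converge too slowly (Bahadur, 1958; Le Cam, 1990; Birgé and Massart, 1993). Penalties and sieves are known to help under Kullback–Leibler (KL) or likelihood-ratio conditions (Barron and Cover, 1991; Wong and Shen, 1995; Kaji, 2026). The estimators known to work without such conditions replace likelihood maximization by robust tests (Birgé, 2006; Baraud et al., 2017).

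We show that a suitable prior makes maximization competitive with any procedure, at a very small but unavoidable price.

**Contributions.** Our main result is a maxitive complete class theorem (Theorem 1). It shows that every calibrated procedure approximately solves a possibilistic variational inference (VI) problem. Over a finite candidate family, the output of VI is itself calibrated. We extend the approximation statement to arbitrary dominated models and to countably many tasks served by one prior (Theorem 2), and deduce posterior contraction without KL conditions (Theorem 3). A lower bound shows that the dependence on the size of the model is essentially optimal (Theorem 4).

**Outline.** Section 2 fixes notation and Section 3 recalls the probabilistic argument. Sections 4 and 5 treat finite and general models. Section 6 gives the lower bound and Section 7 discusses limitations. Related work and all proofs are in Appendices A and B.

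## 2 Primer on Possibility Theory and Calibration

A model is a family $(p_\theta)_{\theta\in\Theta}$ of probability densities on a $\sigma$-finite space $(\mathcal X,\mu)$. A *possibility function* is a map $\Theta\to[0,1]$ with supremum $1$. Given a prior possibility function $\pi$, the maxitive marginal likelihood and the posterior are

$$Z_\pi(x)\doteq\sup_\theta\pi(\theta)p_\theta(x),\qquad g^\star_x(\theta)\doteq\frac{\pi(\theta)p_\theta(x)}{Z_\pi(x)}.$$

A *mode* is a maximizer of $g^\star_x$, that is, a maximum likelihood estimate with penalty $-\log\pi$. All priors we construct are summable, so $Z_\pi$ is measurable, and is finite and attained almost everywhere. Any $x$ with $Z_\pi(x)=0$ counts as a failure in our upper bounds.

For $g:\Theta\to[0,1]$, with the convention $0/0=0$, the upper CBO of Singh et al. (2025) is

$$\overline{\mathrm{CBO}}_x(g)\doteq\log\sup_\theta\frac{\pi(\theta)p_\theta(x)}{g(\theta)}=\log Z_\pi(x)+D_{\max}(g_x^\star\,\|\,g),$$

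where $D_{\max}(f\|g)\doteq\log\sup_\theta f(\theta)/g(\theta)$. Their Theorem 2 shows that the minimum over possibility functions is $\log Z_\pi(x)$, and that it is attained exactly when $g\ge g_x^\star$. Thus $D_{\max}(g_x^\star\|g)$ is the optimality gap of $g$.

A *procedure* assigns to each $x$ a function $h_x:\Theta\to[0,1]$, with $h_x(\theta)$ measurable in $x$. We do not require $\sup h_x=1$. The procedure is **$M$-calibrated** if

$$\mathbb E_\theta\big[1/h_X(\theta)\big]\le M\qquad\text{for all }\theta\in\Theta. \tag{1}$$

This implies $P_\theta(h_X(\theta)\le\alpha)\le M\alpha$. Equivalently to (1), $Mh$ is an e-posterior in the sense of Grünwald (2023). The definition covers the usual frequentist guarantees:

- If $S(X)$ is a confidence set of level $1-\delta$, the function equal to $1$ on $S(x)$ and to $\delta$ elsewhere is $2$-calibrated.
- If $h$ is a valid inferential model (Martin and Liu, 2013), meaning $P_\theta(h_X(\theta)\le\alpha)\le\alpha$ for all $\alpha$, then $\sqrt h$ is $2$-calibrated.
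- If a decision rule $a(X)$ satisfies $\mathbb E_\theta e^{\ell(\theta,a(X))}\le M$ for a loss $\ell\ge0$, then $e^{-\ell(\cdot,a(x))}$ is $M$-calibrated.

## 3 Bayesian Inference and the Complete Class Property

Let $|\Theta|=N$. Wald's theorem says that, under a closedness condition, every decision rule is weakly dominated by a Bayes rule. Its proof uses the linearity of the Bayes risk in the prior.

Linearity also ties Bayesian posteriors to calibrated procedures. If $q_x$ is the posterior for a probability prior $\Pi$, then

$$\sum_\theta\Pi(\theta)\,\mathbb E_\theta\sum_{\theta'}\frac{q_X(\theta')}{h_X(\theta')}=\int\sum_{\theta'}\frac{\Pi(\theta')p_{\theta'}(x)}{h_x(\theta')}\,\mu(\mathrm dx)\le M.$$

The normalizing constant cancels because it is also the density of $X$.

For the possibilistic posterior, the same calculation leaves the ratio of a sum to a maximum, which can be as large as $N$. It bounds the gap by $\log(MN)$, and only on average over $\theta$. We will replace $N$ by $O(\log N)$, for every $\theta$.

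## 4 Possibilistic Inference and a Maxitive Complete Class Theorem

Throughout this section, $|\Theta|=N<\infty$ and

$$K\doteq1+2\log N.$$

**Theorem 1 (Maxitive complete class theorem).** *Let $h$ be an $M$-calibrated procedure.*

*(a) For every $T>0$ there is a positive prior such that, for all $\theta$,*

$$\mathbb E_\theta\big[D_{\max}(g^\star_X\|h_X)-\log T\big]_+\le\frac{MK}{T}. \tag{2}$$

*In particular, the prior for $T=MK$ gives*

$$\max_\theta\ \mathbb E_\theta\big[\overline{\mathrm{CBO}}_X(h_X)-\log Z_\pi(X)\big]\le\log M+\log K+1. \tag{3}$$

*(b) Suppose that $h$ takes its values in a family $\mathcal G$ of $m$ positive possibility functions. Then there is a positive prior for which every measurable choice of*

$$\hat g_x\in\operatorname*{argmin}_{g\in\mathcal G}\overline{\mathrm{CBO}}_x(g)$$

*is $(e\,mKM)$-calibrated.*

The proof is in Appendix B.2. Taking $T=MK/\alpha$ in (a) shows that $\min\{1,eTh_X\}$ is an exact minimizer of the upper CBO with probability at least $1-\alpha$. Part (b) compares VI with every other way of selecting a candidate from the data.

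**Remark 1.** The factor $m$ in (b) is necessary. Let $\Theta=\{1,\dots,m\}$ with $m\geq 2$, and let $X$ be uniform on $\Theta$ under every parameter. Let $g_i$ equal $1/m$ at $i$ and $1$ elsewhere. Then $h_x=g_x$ is $2$-calibrated. The CBO does not depend on $x$, so some constant choice of candidate minimizes it, and a constant choice is no better than $m$-calibrated.

For Gaussian candidates, the size of the family plays no role.

**Corollary 1 (Gaussian candidates).** *Let $\tau:\Theta\to\mathbb R^d$, $\vartheta>0$ and $g_\eta(\theta)=\exp(-\frac\vartheta2\|\tau(\theta)-\eta\|^2)$. Suppose that some estimator $\tilde\eta$ satisfies $\mathbb E_\theta\exp(\frac\vartheta2\|\tilde\eta-\tau(\theta)\|^2)\le M$ for all $\theta$. Then there is a prior for which the unique minimizer $\hat\eta$ of $\eta\mapsto\overline{\mathrm{CBO}}_X(g_\eta)$ satisfies, for all $\theta$,*

$$\mathbb E_\theta\|\hat\eta-\tilde\eta\|^2\le\frac2\vartheta\log(eMK),\qquad\mathbb E_\theta\|\hat\eta-\tau(\theta)\|^2\le\frac8\vartheta\log(eMK).$$

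We next turn to the exact posterior. A *metric loss* is a pseudometric $\rho$ on $\Theta$, or on a larger set in which estimators take their values. Examples include $|\tau(\theta)-\tau(\theta')|$ for any real functional $\tau$. An estimator $\tilde\theta$ is *$(r,\delta)$-accurate* if $P_\theta(\rho(\tilde\theta,\theta)>r)\le\delta$ for all $\theta$.

**Corollary 2 (Penalized maximum likelihood is competitive).** *Let $\alpha,\beta,\delta\in(0,1]$.*

*(a) If $S(X)$ is a confidence set of level $1-\delta$, there is a prior such that, for all $\theta$,*

$$P_\theta\Big(\sup_{\theta'\notin S(X)}g_X^\star(\theta')\ge\beta\Big)\le\frac{2eK\delta}{\beta}.$$

*(b) If an $(r,\delta)$-accurate estimator exists, there is a prior whose mode is $(2r,(1+2eK)\delta)$-accurate, however ties are broken.*

*(c) If an $(r,1/4)$-accurate estimator exists for $n_0$ i.i.d. observations, there is a prior whose mode is $(2r,\alpha)$-accurate for $n_0\lceil8\log((1+2eK)/\alpha)\rceil$ observations.*

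At a fixed confidence level, maximization therefore costs at most a factor $2$ in accuracy and a factor $O(\log\log N)$ in sample size.

## 5 Possibilistic VI in General Models

### 5.1 One Prior for Many Tasks

Now let $\Theta$ be arbitrary. A *weight* is a function $w:\Theta\to[0,\infty)$ with $0<\|w\|\doteq\sum_\theta w(\theta)<\infty$. Fix a weight with $\|w\|\le1$. The role of $\log N$ is taken by the regret of the associated two-part code,

$$R_\theta(x)\doteq\log\frac{p_\theta(x)}{Z_w(x)}.$$

**Theorem 2.** *Consider countably many models $(p^j_\theta)_{\theta\in\Theta}$ with the same parameter set, and let $R^j_\theta$ be their regrets with respect to $w$. For each $j$, let $h^j$ be $M_j$-calibrated in model $j$, and let $T_j,a_j>0$ with $\sum_ja_j\le1$. There is a single summable prior such that, for all $j$, all $\theta\in\Theta$ and all $k\ge0$,*

$$\mathbb E^j_\theta\Big(\big[D_{\max}(g^{\star,j}_X\|h^j_X)-\log T_j\big]_+\,\mathbf 1\{R^j_\theta(X)\le k\}\Big)\le\frac{(2k+1)M_j}{a_jT_j}. \tag{4}$$

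The true parameter need not belong to the support of the prior. The list may repeat a model with different procedures or thresholds.

**Remark 2 (Finite sample spaces).** If $\mathcal X$ is finite, choose $\theta_x$ with $p_{\theta_x}(x)\ge\frac12\sup_\theta p_\theta(x)$, and put $w=|\mathcal X|^{-1}\sum_x\mathbf 1_{\{\theta_x\}}$. Then $R_\theta\le\log(2|\mathcal X|)$, so Corollary 2(a,b) holds for arbitrary $\Theta$ with $N$ replaced by $2|\mathcal X|$. For $n$ draws from an alphabet of size $A\ge2$, the failure probability is thus multiplied by only $O(n\log A)$. The general bound for unpenalized maximum likelihood multiplies it by a factor of order $|\mathcal X|$ (Acharya et al., 2017).

### 5.2 Posterior Contraction

Consider $n$ i.i.d. observations, with posterior $g_n^\star$. Let $e^{H(\varepsilon)}$ be the least number of total variation balls of radius $\varepsilon$, centred in the model, that cover the model for one observation. Assume that $H$ is finite, and set

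$$K_n\doteq1+2H(n^{-2})+2\log\big(2n(n+1)\big).$$

**Theorem 3.** *For $i,n\ge1$, let $S_{i,n}$ be a confidence set of level $1-\delta_{i,n}$ based on $n$ observations, where $\delta_{i,n}\in(0,1]$. There is a single prior such that, for all $i$, $n$ and $\theta$,*

$$P_\theta\Big(\sup_{\theta'\notin S_{i,n}}g^\star_n(\theta')\ge\frac1n\Big)\le\frac2n+2^{i+1}e\,n^2(n+1)K_n\,\delta_{i,n}. \tag{5}$$

Say that the posterior *contracts at radius $r_n$* in a loss $\rho$ if

$$\sup_\theta P_\theta\Big(\sup_{\theta':\,\rho(\theta',\theta)>r_n}g_n^\star(\theta')\ge\frac1n\Big)=O(1/n).$$

**Corollary 3.** *Suppose that $H(\varepsilon)=O(\varepsilon^{-\gamma})$ for some $\gamma>0$. Let $\rho_1,\rho_2,\dots$ be metric losses, and suppose that for each $i$ and $n$ an $(r_i(n),1/4)$-accurate estimator exists for $\rho_i$ from $n$ observations. There is one prior, independent of $n$ and $i$, with both of the following properties.*

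*(a) For every $i$, the posterior contracts in $\rho_i$ at radius $2r_i(\lfloor n/L_n\rfloor)$, where $L_n=\lceil(16\gamma+32)\log n\rceil$.*

*(b) If the Hellinger metric entropy is also $O(\varepsilon^{-\gamma})$, the posterior contracts in Hellinger distance at radius $O(n^{-1/(2+\gamma)})$.*

Part (b) is the Le Cam–Birgé rate, with no logarithmic loss. It holds for every $\gamma$, including the range $\gamma>2$ where the entropy integral can diverge. The densities may be unbounded, and all KL divergences between them may be infinite.

## 6 The Price of Maximization

In the following theorem, $C$ is a universal constant and $N=\max\{|\Theta|,|\mathcal X|\}$.

**Theorem 4.**

*(a) For every $\delta\in(0,1/4]$ there is a model with $\log N\le C\delta^{-1}\log(1/\delta)$, a label $\tau:\Theta\to\{0,1\}$, and a test $\psi$ with $P_\theta(\psi(X)\ne\tau(\theta))=\delta$ for all $\theta$, such that for every prior some $\theta$ satisfies*

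$$P_\theta\big(\psi(X)=\tau(\theta)\text{ and every mode has label }1-\tau(\theta)\big)>\tfrac12.$$

*(b) For every $n\ge1$ there is a model with $\log\log N\le Cn$ and a binary label that one observation identifies with probability $3/4$, such that the following holds. For every prior there is a $\theta$ under which, with probability greater than $1/5$, every mode based on $n$ i.i.d. observations has the wrong label.*

In (a), let $h_x$ equal $1$ on $\{\tau=\psi(x)\}$ and $\delta$ elsewhere. This procedure is $2$-calibrated. On the displayed event,

$$D_{\max}(g_X^\star\|h_X)\ge\log(1/\delta)\ge\log\log N-\log\log\log N-O(1).$$

The construction has $N\to\infty$ as $\delta\to0$. Together with (2), this shows that the worst-case median gap of a $2$-calibrated procedure, under its best prior, is

$$(1+o(1))\log\log N.$$

Part (b) shows that the sample-size factor in Corollary 2(c) has the right order.

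## 7 Discussion

With a well-chosen prior, possibilistic inference reproduces arbitrary frequentist guarantees at a doubly logarithmic price. The classical examples against maximum likelihood therefore do not limit the rates of possibilistic inference in models of polynomial entropy, beyond the losses stated in Corollary 3. Theorem 1(b) also gives the upper CBO a statistical purpose: minimizing it yields a calibrated statement of uncertainty.

**Limitations.** Like Wald's theorem, these are existence results. The prior depends on the model and on the procedures to be matched, and we give no efficient way to compute it. The data are assumed to follow a member of the model. Theorem 1(b) is proved only for finite $\Theta$ and $\mathcal G$. Finally, the upper and lower bounds on the gap differ by $\log\log\log N+O(1)$, and we do not know which second-order term is correct.

# Supplementary Material

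## A Related Work

**Calibrated possibility functions.** Inferential models and their variational approximations (Martin and Liu, 2013; Cella and Martin, 2025) start from a validity requirement, as do e-posteriors (Grünwald, 2023). Singh et al. (2025) start from a prior. Theorem 1 shows that the second approach approximately contains the first.

**Competitive analysis of maximum likelihood.** The closest precedent for Corollary 2(b) is Acharya et al. (2017), whose form of comparison we adopt. For symmetric properties, their profile maximum likelihood estimator turns failure probability $\delta$ into $\delta e^{3\sqrt n}$. Han and Shiragur (2021) improve this to $\delta^{1-c}\exp(c'n^{1/3+c})$ for any $c>0$. Remark 2 gives $O(\delta n\log A)$ for arbitrary properties, but uses a penalty tailored to the task, which their estimator does not need. Weighted likelihood ratio tests were studied at the level of error exponents by Feder and Merhav (2002). In Gaussian denoising, Gribonval (2011) showed that posterior means are penalized least squares estimators.

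**Penalized likelihood.** Resolvability bounds (Barron and Cover, 1991; Brinda and Klusowski, 2018) charge the coding redundancy directly to the risk. In Theorem 2, the gap depends only on the logarithm of the coding regret. We can therefore use a net so fine that approximation in total variation suffices.

**Sums and maxima.** The mode under a random prior can simulate a Bayesian posterior draw (Maddison et al., 2014; Li and El Gamal, 2018). This gives guarantees on average over the prior, whereas we need one prior that works for every $\theta$. Lemma 1 below was suggested by the optimality condition for the reverse information projection (Li, 1999; Grünwald et al., 2024), which perturbs a mixture infinitesimally. Such a perturbation may leave a maximum unchanged, so we use finite perturbations of all sizes. The existence step is a monotone version of Ekeland's (1974) argument. The last layer in Lemma 2 is a random disperser (Sipser, 1988).

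## B Proofs

### B.1 A Domination Lemma

**Lemma 1.** *Let $(\Omega,\nu)$ be $\sigma$-finite. For each $\theta\in\Theta$, let $u_\theta:\Omega\to[0,\infty)$ and $v_\theta:\Omega\to[0,\infty]$ be measurable, with $\int v_\theta\,\mathrm d\nu\le1$. For a weight $\pi$, put*

$$U_\pi\doteq\sup_{\theta:\,\pi(\theta)>0}\pi(\theta)u_\theta,\qquad V_\pi\doteq\sup_{\theta:\,\pi(\theta)>0}\pi(\theta)v_\theta.$$

*For every weight $w$ with $\|w\|\le1$, there is a weight $\pi\ge w$ such that, for all $\theta\in\Theta$ and $k\ge0$,*

$$\int_{\{0<u_\theta\le e^kU_w\}}u_\theta\,\log_+\frac{V_\pi}{U_\pi}\,\mathrm d\nu\le2k+1. \tag{6}$$

*Proof.* Weights have countable support, so $U_\pi$ and $V_\pi$ are measurable. Moreover $\int V_\pi\,\mathrm d\nu\le\|\pi\|$. Define

$$\Phi(\pi)\doteq\int(V_\pi-U_\pi)_+\,\mathrm d\nu,\qquad\Psi(\pi)\doteq\Phi(\pi)+\|\pi\|.$$

*Step 1: choosing the weight.* Say that $\pi'$ *improves* $\pi$ if $\pi'\ge\pi$ and $\Psi(\pi')\le\Psi(\pi)$. This relation is reflexive and transitive. Every improvement of $w$ has norm at most $\Psi(w)\le2$.

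Put $\pi_0=w$. Let $\pi_{t+1}$ be an improvement of $\pi_t$ whose norm is within $2^{-t}$ of the supremum over all improvements of $\pi_t$. The sequence increases to a weight $\pi$ with $\|\pi\|\le2$. We have $U_{\pi_t}\uparrow U_\pi$ and $V_{\pi_t}\uparrow V_\pi$, and $V_\pi$ is integrable. Dominated convergence gives $\Psi(\pi_t)\to\Psi(\pi)$, so $\pi$ improves every $\pi_t$.

If $\pi'$ improves $\pi$, then it improves every $\pi_t$. Hence $\|\pi'\|\le\|\pi_{t+1}\|+2^{-t}$ for all $t$, which forces $\pi'=\pi$. Consequently,

$$\Psi(\pi')\ge\Psi(\pi)\qquad\text{for every weight }\pi'\ge\pi. \tag{7}$$

Also $\Phi(\pi)\le\Phi(w)\le1$, because $\pi$ improves $w$.

*Step 2: raising one coordinate.* Fix $\theta$ and write $u=u_\theta$, $U=U_\pi$, $V=V_\pi$. For $s>0$, let $\pi'$ be obtained from $\pi$ by replacing $\pi(\theta)$ with $\max\{\pi(\theta),s\}$. Then

$$\|\pi'\|\le\|\pi\|+s,\qquad U_{\pi'}=\max\{U,su\},\qquad V_{\pi'}\le V+sv_\theta.$$

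Set

$$G(s)\doteq\int\big(\min\{V,su\}-U\big)_+\,\mathrm d\nu.$$

Wherever $V<\infty$,

$$(V-U)_+-\big(V-\max\{U,su\}\big)_+=\big(\min\{V,su\}-U\big)_+.$$

Hence $\Phi(\pi')\le\Phi(\pi)-G(s)+s$, and (7) gives $G(s)\le2s$. We also have $G(s)\le\Phi(\pi)\le1$.

*Step 3: integrating over $s$.* Using the first bound for $s\le1$ and the second for $s>1$,

$$\int_{e^{-k}}^\infty G(s)\,\frac{\mathrm ds}{s^2}\le2k+1. \tag{8}$$

At a point where $0<u\le e^kU_w$ and $U<V<\infty$, we have $U/u\ge e^{-k}$. Therefore

$$\int_{e^{-k}}^\infty\big(\min\{V,su\}-U\big)_+\frac{\mathrm ds}{s^2}=\int_{U/u}^{V/u}\frac{su-U}{s^2}\,\mathrm ds+(V-U)\frac uV=u\log\frac VU.$$

Points with $V\le U$ contribute nothing to (6), and $V<\infty$ almost everywhere. Tonelli's theorem and (8) now give (6). ∎

### B.2 Proofs of Theorems 1 and 2

*Proof of Theorem 2.* Let $\Omega$ be the disjoint union of the sample spaces. On the $j$-th, put

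$$u_\theta(x)=\frac{a_jT_j}{M_j}\,p^j_\theta(x),\qquad v_\theta(x)=\frac{a_j}{M_j}\,\frac{p^j_\theta(x)}{h^j_x(\theta)}.$$

Calibration gives $\int v_\theta\le\sum_ja_j\le1$. Take $\pi$ from Lemma 1. On the $j$-th space, the domain of integration in (6) is $\{p^j_\theta>0,\ R^j_\theta\le k\}$. Almost everywhere on this domain,

$$\log\frac{V_\pi}{U_\pi}=D_{\max}(g_x^{\star,j}\|h^j_x)-\log T_j.$$

Restricting (6) to that space gives (4). Finally, divide $\pi$ by its maximum. This makes it a possibility function and changes no posterior. ∎

*Proof of Theorem 1.* Take $w\equiv1/N$ and $k=\log N$. Then $R_\theta\le k$ wherever $p_\theta>0$, so (a) is Theorem 2 with a single model and $a_1=1$. The prior is positive because it is proportional to a weight $\pi\ge w$.

For (b), apply Lemma 1 on $\mathcal X\times\mathcal G$, with counting measure on $\mathcal G$ and

$$u_\theta(x,g)=\frac{p_\theta(x)}{e\,mM\,g(\theta)},\qquad v_\theta(x,g)=\frac{p_\theta(x)}{mM\,h_x(\theta)}.$$

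Again $\int v_\theta\le1$ and $u_\theta\le NU_w$. Wherever $Z_\pi(x)>0$,

$$\log\frac{V_\pi}{U_\pi}(x,g)=1+\overline{\mathrm{CBO}}_x(h_x)-\overline{\mathrm{CBO}}_x(g).$$

This is at least $1$ at $g=\hat g_x$, since $h_x\in\mathcal G$. Keeping only the points $(x,\hat g_x)$ in (6) yields

$$\frac{1}{e\,mM}\,\mathbb E_\theta\big[1/\hat g_X(\theta)\big]\le K.$$

Normalizing $\pi$ does not change the minimizers. ∎

### B.3 Proofs of the Remaining Results in Sections 4 and 5

*Proof of Corollary 1.* The procedure $h_x=g_{\tilde\eta(x)}$ is $M$-calibrated. Take the prior in (3). The function

$$F(\eta)\doteq D_{\max}(g_x^\star\|g_\eta)=\max_\theta\Big\{\log g_x^\star(\theta)+\frac\vartheta2\|\tau(\theta)-\eta\|^2\Big\}$$

is nonnegative and $\vartheta$-strongly convex, and differs from the CBO by a constant. It has a unique minimizer $\hat\eta$, and

$$\frac\vartheta2\|\tilde\eta-\hat\eta\|^2\le F(\tilde\eta)-F(\hat\eta)\le F(\tilde\eta).$$

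The first bound follows from (3). Jensen's inequality gives $\mathbb E_\theta\|\tilde\eta-\tau(\theta)\|^2\le(2/\vartheta)\log M$. The second bound follows from $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

*Proof of Corollary 2.* For (a), let $h_x$ equal $1$ on $S(x)$ and $\delta$ elsewhere, and put $T=\beta/(e\delta)$. On the event in question,

$$D_{\max}(g_X^\star\|h_X)\ge\log(\beta/\delta)=1+\log T.$$

Apply Markov's inequality to (2), with $M=2$.

For (b), use $\beta=1$ and $S=\{\theta':\rho(\tilde\theta,\theta')\le r\}$. Except with probability $(1+2eK)\delta$, both $\theta$ and all modes belong to $S$, whose diameter is at most $2r$.

For (c), apply the given estimator to $L$ disjoint blocks of size $n_0$. Let $S$ consist of the parameters within distance $r$ of more than half of the $L$ estimates. Any two such majorities intersect, so $S$ has diameter at most $2r$. Hoeffding's inequality gives

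$$P_\theta(\theta\notin S)\le e^{-L/8}. \tag{9}$$

Conclude as in (b), with $L=\lceil8\log((1+2eK)/\alpha)\rceil$. ∎

*Proof of Theorem 3.* Let $w_n$ be the uniform distribution on the centres of a minimal cover of radius $n^{-2}$, and put $w=\sum_nw_n/(n(n+1))$.

Fix $\theta$ and a centre $\theta_n$ within distance $n^{-2}$ of it. Their $n$-sample laws are within total variation distance $1/n$. On the event $E$ that the likelihood of $\theta$ exceeds twice that of $\theta_n$,

$$\tfrac12P_\theta(E)\le P_\theta(E)-P_{\theta_n}(E)\le\frac1n.$$

Outside $E$, the $n$-sample regret is almost surely at most $k_n=H(n^{-2})+\log(2n(n+1))$. Note that $2k_n+1=K_n$.

Apply Theorem 2 with indices $j=(i,n)$, the $n$-sample models, and the $2$-calibrated procedures associated with $S_{i,n}$. Choose

$$a_j=\frac{2^{-i}}{n(n+1)},\qquad T_j=\frac1{e\,n\,\delta_{i,n}}.$$

On the event in (5), outside $E$, the gap is at least $1+\log T_j$. By (4), this part of the event has probability at most $2K_n/(a_jT_j)$. Adding $P_\theta(E)\le2/n$ proves (5). ∎

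*Proof of Corollary 3.* Here $K_n=O(n^{2\gamma})$. For fixed $i$, the right side of (5) is therefore $O(1/n)$ if $\delta_{i,n}\le n^{-2\gamma-4}$ for all large $n$. It suffices to provide confidence sets of this level with the stated diameters. For small $n$ we use $\Theta$.

For (a), use the majority sets in (9), with $L_n$ blocks of size $\lfloor n/L_n\rfloor$.

For (b), we use the following theorem of Le Cam and Birgé (see Birgé, 1983, 2006). There is a universal $C_0$ such that, if $n\varepsilon^2\ge1$ and a model is covered by at most $e^{n\varepsilon^2}$ Hellinger balls of radius $\varepsilon$, then some estimator from $n$ observations is $(C_0\varepsilon,e^{-n\varepsilon^2})$-accurate in Hellinger distance.

This applies with $\varepsilon$ a sufficiently large multiple of $n^{-1/(2+\gamma)}$. Then $e^{-n\varepsilon^2}$ decays faster than any power of $n$. Add the balls of radius $C_0\varepsilon$ around these estimators to the list of confidence sets in Theorem 3. ∎

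### B.4 Proof of Theorem 4

The construction has a cycle of layers. Each parameter puts most of its probability in its own region and contaminates the next one. To overcome the contamination, successive layers need increasing total weight, which is impossible around a cycle.

**Lemma 2.** *For $\delta\in(0,1/4]$ there are an even $J\ge2$, disjoint finite sets $\Theta_j$ and disjoint finite sets $\mathcal X_j$, indexed by $j\in\mathbb Z/(J+2)$, of total size $\exp(O(\delta^{-1}\log(1/\delta)))$, with the following property.*

*Each $\theta\in\Theta_j$ carries probability mass functions $f_\theta$ on $\mathcal X_j$ and $c_\theta$ on $\mathcal X_{j+1}$. Given a weight $\pi$ on $\bigcup_j\Theta_j$, call $x\in\mathcal X_j$* held *if*

$$\max_{\theta\in\Theta_j}\pi(\theta)f_\theta(x)\ge\delta\max_{\zeta\in\Theta_{j-1}}\pi(\zeta)c_\zeta(x). \tag{10}$$

*Then for every weight $\pi$, some $f_\theta$ gives the held points probability less than $1/4$.*

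*Proof.* Put $L=\lceil16/\delta\rceil$. Let $J$ be the least positive even integer such that

$$\delta^22^J>3Q^3,\qquad\text{where }Q\doteq JL+1. \tag{11}$$

Then $J=O(\log(1/\delta))$.

*Layer $0$.* Let $\Theta_0=\{o\}$, let $\mathcal X_0$ be a single point, and let $f_o$ be the point mass there.

*Layers $j=1,\dots,J$.* Put

$$\Theta_j=\Theta_{j-1}\times\{0,1\}^L,\qquad\mathcal X_j=\Theta_{j-1}\times\bigcup_{l=1}^L\{0,1\}^l.$$

For $\zeta\in\Theta_{j-1}$, let $c_\zeta$ give mass $2^{-l}/L$ to each point $(\zeta,z)$ with $z$ of length $l$. Let $f_{(\zeta,y)}$ be uniform on the $L$ points $(\zeta,z)$ for which $z$ is a nonempty prefix of $y$.

*Layer $J+1$.* Take parameters $b_0,\dots,b_{JL}$ and disjoint sets $Y_i$ with $|Y_i|=2^i$. Put $\mathcal X_{J+1}=\bigcup_iY_i$, and let $f_{b_i}$ be uniform on $Y_i$.

For each $i$, give every $\theta\in\Theta_J$ a list of $3Q$ points of $Y_i$, so that:

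$(*)$ the union of the lists of any $2^i$ parameters meets every subset of $Y_i$ of size at least $|Y_i|/4$.

Such lists exist. For independent uniform entries, the probability that $(*)$ fails is at most

$$\big(2^{JL}\big)^{2^i}\cdot2^{2^i}\cdot(3/4)^{3Q2^i}=(27/32)^{Q2^i}<1.$$

For $\theta\in\Theta_J$, let $c_\theta$ choose $i$ uniformly and then a uniform entry of the corresponding list. Every listed point has mass at least $1/(3Q^2)$. Finally, let each $c_{b_i}$ be the point mass on $\mathcal X_0$. The total number of parameters and points is $O(2^{JL})$.

Suppose now that every $f_\theta$ gives the held points probability at least $1/4$. Write $\sigma_j=\sum_{\theta\in\Theta_j}\pi(\theta)$.

*Step 1: the total weight doubles.* Fix $1\le j\le J$ and $\zeta\in\Theta_{j-1}$, and put $t_l=\delta\pi(\zeta)2^{-l}$. A point $(\zeta,z)$ with $z$ of length $l$ is held exactly when some extension $y$ of $z$ has $\pi(\zeta,y)\ge t_l$.

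Let $\varphi_l$ be the fraction of strings $z$ of length $l$ for which this happens. At least $\varphi_l2^l$ strings $y$ then satisfy $\pi(\zeta,y)\ge t_l$. Averaging the assumption over $y$ gives $\sum_l\varphi_l\ge L/4$.

Since the $t_l$ halve at each step, every $a\ge0$ satisfies $a\ge\frac12\sum_lt_l\mathbf 1\{a\ge t_l\}$. Hence

$$\sum_y\pi(\zeta,y)\ge\frac12\sum_{l=1}^Lt_l\varphi_l2^l\ge\frac{\delta L}8\,\pi(\zeta)\ge2\pi(\zeta).$$

Summing over $\zeta$ gives

$$\sigma_j\ge2\sigma_{j-1}\qquad(1\le j\le J). \tag{12}$$

*Step 2: the weight returns to layer $0$.* Order the weights in $\Theta_J$ as $\pi_{(1)}\ge\pi_{(2)}\ge\cdots$. At least a quarter of $Y_i$ is held. By $(*)$, some held point of $Y_i$ is listed by one of the $2^i$ heaviest parameters. At that point, (10) gives

$$2^{-i}\pi(b_i)\ge\frac{\delta\,\pi_{(2^i)}}{3Q^2}.$$

Grouping ranks dyadically shows that $\sum_{i=0}^{JL}2^i\pi_{(2^i)}\ge\sigma_J$. There are $Q$ terms, so $\max_i\pi(b_i)\ge\delta\sigma_J/(3Q^3)$. The single point of $\mathcal X_0$ is held, and therefore

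$$\pi(o)\ge\delta\max_i\pi(b_i)\ge\frac{\delta^2\sigma_J}{3Q^3}\ge\frac{\delta^22^J}{3Q^3}\,\pi(o). \tag{13}$$

By (11), $\pi(o)=0$. Then (13) and (12) force $\pi\equiv0$, a contradiction. ∎

*Proof of Theorem 4(a).* Use Lemma 2 and put $p_\theta=(1-\delta)f_\theta+\delta c_\theta$. Let $\tau=j\bmod2$ on $\Theta_j$ and $\psi=j\bmod2$ on $\mathcal X_j$. These are well defined because the cycle has even length. The test errs with probability exactly $\delta$.

At $x\in\mathcal X_j$, only parameters in $\Theta_j\cup\Theta_{j-1}$ have positive likelihood. If $x$ is not held, then $Z_\pi(x)>0$ and every mode lies in $\Theta_{j-1}$. Under the parameter $\theta\in\Theta_j$ supplied by the lemma, such an $x$ is observed with probability greater than $\frac34(1-\delta)>\frac12$. ∎

*Proof of Theorem 4(b).* Use Lemma 2 with $\delta=3^{-n-1}$ and the same labels, so that $\log\log N=O(n)$. One observation is a pair $(B,Y)$ of independent variables. The bit $B$ equals $\tau(\theta)$ with probability $3/4$. With probability $1/n$, the variable $Y$ is drawn from $\frac34f_\theta+\frac14c_\theta$, and otherwise it is a blank symbol.

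Fix a prior and take $\theta\in\Theta_j$ from the lemma. Consider the event that exactly one $Y$ is not blank, and that its value is a point of $\mathcal X_j$ that is not held. Under $\theta$, this event has probability at least $e^{-1}(3/4)^2>1/5$.

On this event, only parameters in $\Theta_j\cup\Theta_{j-1}$ have positive likelihood. The bits favour $\Theta_j$ by a factor of at most $3^n$, and the mixing proportions favour it by a factor of $3$. The product of these factors is at most $1/\delta$. Since (10) fails, every mode lies in $\Theta_{j-1}$ and has the wrong label. ∎
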